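# The Nonlinear Conjugate Gradient Recursion Cannot Attain Nesterov's Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient (CG) directions are used in smooth optimization, and more recently in training generative adversarial networks (GANs), because they solve quadratic problems with condition number $\kappa$ in $O(\sqrt\kappa)$ iterations. Many formulas for the CG parameter have been proposed, but none is known to keep this guarantee beyond quadratics. We prove that no formula with nonnegative parameters keeps it. For every large $\kappa$, we construct one smooth strongly convex function on which **every** sequence of nonnegative learning rates and CG parameters either needs more than $\kappa^{1/2+c}$ iterations to halve the error or first multiplies the error by $\kappa^c$. Here $c>0$ is an absolute constant. The parameters may be chosen with complete knowledge of the function. The result therefore covers descent line searches, restart rules, and adaptive or randomized tunings of the heavy-ball method. The proof views the recursion as an area-preserving mechanical system and shows that random collisions accelerate this system without control.

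**Table 1.** Negative results for the CG and momentum recursion on strongly convex functions.

| Reference | Parameters covered | Hard function |
|---|---|---|
| [NY83], [DFST24] | specific CG formulas with exact line search | depends on the formula |
| [LRP16] | Polyak's constant parameters | depends on the parameters |
| [GTD25] | all constant parameters | depends on the parameters |
| Theorem 3.1 | all nonnegative sequences with overshoot below $\kappa^c$ | one function for all sequences |

## 1 Introduction

Training a GAN is a Nash equilibrium problem between a generator and a discriminator. Naganuma and Iiduka [NI23] proposed that each player follow a CG direction, with the CG parameter given by a classical formula such as Fletcher–Reeves (FR) [FR64] or Dai–Yuan (DY) [DY99]. Their proposal rests on the expectation that CG directions accelerate gradient descent. Their bounds do not show such a gain, since the CG parameter enters only as an additional error term.

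The expectation comes from quadratics. There, linear CG [HS52] halves the error in $O(\sqrt\kappa)$ iterations, while steepest descent needs order $\kappa$. On general smooth strongly convex functions, order $\sqrt\kappa$ is optimal [NY83] and is attained by Nesterov's method [Nes04], which is not a CG method.

### 1.1 Motivation

We address the question underlying [NI23] and the long list of formulas surveyed in [HZ06].

> Is there any way to choose learning rates and CG parameters so that the CG recursion keeps its $\sqrt\kappa$ guarantee on all smooth strongly convex functions?

Earlier work rules out particular choices. Nemirovski and Yudin [NY83] showed that several classical formulas are not optimal. Das Gupta, Freund, Sun, and Taylor [DFST24] constructed bad instances for the FR and Polak–Ribière–Polyak (PRP) formulas. For constant parameters, Lessard, Recht, and Packard [LRP16] showed that Polyak's tuning can cycle, and Goujaud, Taylor, and Dieuleveut [GTD25] showed that no tuning accelerates. Karimi and Vavasis [KV24] obtain the optimal rate by leaving the CG recursion whenever a progress test fails.

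We also recall 2026 preprints on schedules fixed in advance, by Ma and Chen for gradient descent and by Ma and Zhang for the heavy-ball method, and the use of chains of one-sided Huber terms in that line of work. We cite these from memory and use none of their results.

In these lower bounds, the function is chosen after the formula or schedule. They leave open whether another adaptive formula or a better line search could succeed.

### 1.2 Contributions of this paper

- We give a negative answer for all nonnegative parameters at once (Theorem 3.1). The function is chosen first, and the gap from $\sqrt\kappa$ is polynomial.
- We deduce that no such rule has Nesterov's guarantee, either in minimization or in the two-player algorithm of [NI23] (Corollary 3.1).
- We complement this by showing that $O(\kappa^{3/4})$ iterations always suffice (Theorem 3.2). Thus the best exponent for the recursion lies strictly between those of Nesterov's method and steepest descent.

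The mechanism behind the lower bound is a form of Fermi acceleration [Fer49]. Obtaining an average energy gain from preservation of phase volume is a familiar idea in mechanics. Here it is implemented inside one convex function, uniformly over arbitrarily irregular step sequences.

## 2 Mathematical Preliminaries

### 2.1 Problem formulation

Let $f$ be a function on a Euclidean space that is $\mu$-strongly convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Denote its minimizer by $\boldsymbol x^\star$ and its minimum by $f^\star$, and put $\Delta:=f(\boldsymbol x_0)-f^\star$.

**Problem 2.1.** Find $\boldsymbol x$ such that $f(\boldsymbol x)-f^\star<\Delta/2$.

Nesterov's method satisfies
$$f(\boldsymbol x_n)-f^\star\le 2\bigl(1-\sqrt{\mu/L}\bigr)^n\Delta\qquad\text{for all }n. \tag{1}$$
It therefore solves Problem 2.1 in $O(\sqrt{L/\mu})$ iterations, and its error never exceeds $2\Delta$.

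### 2.2 Conjugate gradient methods

Given $\boldsymbol x_0$ and $\boldsymbol d_{-1}=\boldsymbol 0$, the CG recursion is
$$\boldsymbol d_n=-\nabla f(\boldsymbol x_n)+\beta_n\boldsymbol d_{n-1},\qquad \boldsymbol x_{n+1}=\boldsymbol x_n+\alpha_n\boldsymbol d_n. \tag{2}$$
A *schedule* is any pair of sequences $\alpha_n\ge0$, $\beta_n\ge0$. We impose no upper bounds and no restriction on how the numbers are obtained. Examples include:

- the FR, DY, PRP$+$, and nonnegative hybrid formulas, with their usual line searches and any restarts;
- the heavy-ball method, with time-varying, adaptive, or random nonnegative parameters;
- gradient descent, for which $\beta_n=0$.

With exact gradients, Algorithm 1 of [NI23] applies (2) to each player, using separate schedules.

### 2.3 Relationship between conjugate gradient methods and a mechanical system

Suppose that all parameters are positive and that $N$ steps are taken. Set
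$$m_0=1,\qquad m_n=\frac{m_{n-1}}{\beta_n},\qquad \tau_{n+1}-\tau_n=\frac{\alpha_n}{m_n},\qquad \boldsymbol v_n=m_n\boldsymbol d_n.$$
Then (2) becomes
$$\boldsymbol v_n=\boldsymbol v_{n-1}-m_n\nabla f(\boldsymbol x_n),\qquad \boldsymbol x_{n+1}=\boldsymbol x_n+(\tau_{n+1}-\tau_n)\boldsymbol v_n.$$
Let $m$ be the measure with an atom of mass $m_n$ at $\tau_n$ for each $n<N$. The piecewise linear path with $\boldsymbol x(\tau_n)=\boldsymbol x_n$ is at rest before $\tau_0$ and solves
$$\ddot{\boldsymbol x}=-\nabla f(\boldsymbol x)\,m. \tag{3}$$
Velocities are always right derivatives. Define
$$M(t):=m([\tau_0,t]),\qquad S(t):=\int_{\tau_0}^tM(r)\,dr.$$
The quantity $S(t)$ is the displacement produced by a unit force. We may shift time, and we may multiply all masses by a constant while dividing all times by it. Neither operation changes the iterates or the corresponding values of $S$.

## 3 Complexity of the Conjugate Gradient Recursion

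### 3.1 Lower bound

**Theorem 3.1.** Let $c=1/2500$. For every sufficiently large $\kappa$, there is a $3$-smooth, $\kappa^{-1}$-strongly convex function $f$ in dimension $\kappa^{O(1)}$, with $\boldsymbol x_0=\boldsymbol 0$ and $\Delta>0$, having the following property. For every schedule and every $N\le\kappa^{1/2+c}$, the iterates (2) satisfy
$$f(\boldsymbol x_N)-f^\star\ge\frac\Delta2\qquad\text{or}\qquad \max_{n\le N}f(\boldsymbol x_n)-f^\star\ge\kappa^c\Delta. \tag{4}$$

A descent line search excludes the second alternative. So does any nonmonotone line search that remains in the initial sublevel set.

**Corollary 3.1.** Consider any rule that produces a schedule, with arbitrary dependence on $f$.

(i) [Strongly convex functions] If $p<1/2+c$, there are no constants $A,a>0$ for which the rule guarantees
$$f(\boldsymbol x_n)-f^\star\le A\exp\bigl(-an(\mu/L)^p\bigr)\Delta\qquad\text{for all }f\text{ and }n.$$
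In particular, it cannot guarantee (1).

(ii) [Convex functions] Suppose that the rule keeps $f(\boldsymbol x_n)\le f(\boldsymbol x_0)$. For every large $N$, there is an $L$-smooth convex function with $\boldsymbol x_0\neq\boldsymbol x^\star$ on which
$$f(\boldsymbol x_N)-f^\star\ge\frac{L\|\boldsymbol x_0-\boldsymbol x^\star\|^2}{12\,N^{2/(1+2c)}}.$$

(iii) [Games] With $f$ from Theorem 3.1, let $\mathcal L_G(\boldsymbol\theta,\boldsymbol w)=-\mathcal L_D(\boldsymbol\theta,\boldsymbol w)=f(\boldsymbol\theta)-f(\boldsymbol w)$. Run Algorithm 1 of [NI23] with exact gradients and with zero initial points and directions. Then each player's iterates satisfy (4), whereas Nesterov's method gives each player (1).

*Proof.* For (i), the proposed bound excludes both alternatives in (4) at $N=\lfloor\kappa^{1/2+c}\rfloor$ when $\kappa$ is large. For (ii), take $\kappa=N^{2/(1+2c)}$ and use $\Delta\ge\|\boldsymbol x^\star\|^2/(2\kappa)$. In (iii), each player runs (2) on $f$. $\square$

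### 3.2 Upper bound

**Theorem 3.2.** For every $L$-smooth, $\mu$-strongly convex $f$ and every $\boldsymbol x_0\ne\boldsymbol x^\star$, some schedule with $\beta_n\in\{0,1\}$ solves Problem 2.1 in $O((L/\mu)^{3/4})$ iterations, with error at most $2\Delta$ throughout.

The proof uses the stratified time integration idea of Bou-Rabee and Marsden [BM25]. We include it to locate the best exponent and claim no priority: we recall comparable rates for randomized heavy-ball schedules in a 2026 preprint of He and Zhang.

## 4 Conclusion

The failure of nonlinear CG to inherit the guarantee of linear CG cannot be repaired by a new nonnegative formula or a better line search. The obstruction is the recursion (2) itself.

The result has three limitations. It does not cover negative CG parameters, which the unclipped PRP and Hestenes–Stiefel formulas can produce. It does not exclude fast schedules that first increase the error by a factor of $\kappa^c$. Finally, $c$ is small and the threshold on $\kappa$ is very large, so the theorem does not predict performance at practical condition numbers. The exact exponent in $[1/2+c,\,3/4]$ remains open.

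## Appendix A. Lemmas

Throughout the proof of Theorem 3.1, $\kappa$ is sufficiently large, $C$ denotes absolute constants, and $o(1)$ refers to $\kappa\to\infty$, uniformly over schedules. We put
$$\mu=1/\kappa,\qquad \varepsilon=\kappa^{-1/2500},\qquad \Lambda=\log\kappa,\qquad N=\lfloor\sqrt\kappa/\varepsilon\rfloor.$$
For $\gamma\in\{\varepsilon,\varepsilon^{109}\}$, define
$$\begin{gathered}
u_*=\varepsilon^3\kappa,\qquad W=\gamma\varepsilon^4\kappa,\qquad U=\frac{\kappa}{\gamma\varepsilon^8},\qquad Q=\frac UW,\qquad K=\lceil2Q\rceil,\\
\delta=\frac{\varepsilon}{Q^2}=\gamma^4\varepsilon^{25},\qquad B=\gamma^9\varepsilon^{70}\kappa,\qquad v_{\max}=\frac{4BU}{u_*}=4\gamma^8\varepsilon^{59}\kappa.
\end{gathered} \tag{5}$$
For both values of $\gamma$, we have $U\le\kappa^{1.05}$, $Q\le\kappa^{0.1}$, $\delta\ge\kappa^{-0.19}$, and $\kappa^{0.57}\le B\le v_{\max}$.

### A.1 Linear motion

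Let $p(t,\lambda)$ solve $\ddot p=-\lambda p\,m$, with $p=1$ before $\tau_0$. For fixed $t\le\tau_N$, it is a polynomial in $\lambda$ of degree at most $N$. The quantity $H$ below is the one appearing in weighted Hardy inequalities [Muc72].

**Lemma A.1.** (i) If $\lambda\ge0$ and $\lambda S(t)<1$, then $1-\lambda S(t)\le p(t,\lambda)\le1$.

(ii) Suppose that $S(T)=\kappa/10$ and $|p(T,\lambda)|\le\kappa^2$ on $[0,1]$. Then
$$H:=\max_{t\le T}M(t)(T-t)\ge\varepsilon^2\kappa/20000.$$

*Proof.* (i) While $p\ge0$, it is nonincreasing, so $p\le1$ and $\dot p\ge-\lambda M$. Integration gives the claim.

(ii) Put $\lambda_0=2500/(\varepsilon^2\kappa)$, and suppose that $H<1/(8\lambda_0)$. Fix $0<\lambda\le\lambda_0$. While $p>0$, the function $r=-\dot p/p$ satisfies
$$r(t)=\lambda M(t)+\int_{\tau_0}^tr^2.$$
As long as $r\le2\lambda M$,
$$\int_{\tau_0}^tr^2\le4\lambda^2\int_0^\infty\min\{M(t),H/s\}^2\,ds=8\lambda^2HM(t)<\lambda M(t).$$
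Hence $p>0$ and $\lambda M\le r\le2\lambda M$ up to time $T$. It follows that
$$\log p(T,\lambda)\le-\lambda\kappa/10\qquad(0\le\lambda\le\lambda_0). \tag{6}$$

At any complex root of $p(T,\cdot)$, integration by parts gives $\int_{\tau_0}^T|\dot p|^2dt=\lambda\int_{[\tau_0,T)}|p|^2dm$. Thus $p(T,\lambda)$ is a product of at most $N$ factors $1-a\lambda$ with $a>0$. The substitution $\lambda=1/(1+\xi^2)$ gives
$$\int_0^1\frac{\log|1-a\lambda|}{\lambda^{3/2}(1-\lambda)^{1/2}}\,d\lambda=\int_{-\infty}^{\infty}\log\left|\frac{\xi^2+1-a}{\xi^2+1}\right|d\xi=2\pi\bigl(\sqrt{(1-a)_+}-1\bigr)\ge-2\pi.$$
Sum over the factors. Using (6) below $\lambda_0$ and $\log|p|\le2\Lambda$ above it, we obtain
$$-2\pi N\le-\frac\kappa5\sqrt{\lambda_0}+\frac{4\Lambda}{\sqrt{\lambda_0}}=-(10-o(1))\frac{\sqrt\kappa}{\varepsilon}.$$
This contradicts $N\le\sqrt\kappa/\varepsilon$. $\square$

**Lemma A.2.** Let $y$ be continuous on $[s,t]$ and linear between atoms of $m$, with $y(s)=0$ and $\dot y(s)\ge0$. Suppose that $\ddot y\ge-ky\,m$ wherever $y\ge0$, where $k\ge0$ and $\theta:=k(t-s)m((s,t))<1$. Then
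$$\dot y(t_2)\ge(1-\theta)\dot y(t_1)\ge0\qquad(s\le t_1\le t_2<t).$$

*Proof.* Argue by induction over the atoms. Let $V$ be the maximum of $\dot y$ on $[s,t_2]$. On that interval, $0\le y\le V(t-s)$. Since attaining $V$, the velocity has therefore lost at most $\theta V$. $\square$

### A.2 Collisions

In this subsection and the next, we assume the following condition.

**(M)** The measure $m$ has at most $N$ atoms, and $m(I)\ge4\varepsilon^8\kappa|I|^2$ for every open interval $I\subset(0,1)$ with $|I|\ge\kappa^{-1/4}$.

Let $\chi(y)=\min\{y_+,1\}$. Fix a time $s\in[0,1/2]$ that is not an atom, and a speed $0<v\le v_{\max}$. For $\sigma\ge0$, the *$\sigma$-collision* is the solution of
$$\ddot y=-(\chi(y)+\sigma)m,\qquad y(s)=0,\qquad\dot y(s)=v,$$
up to its first return $s^+$ to zero. Its exit speed is $v^+=-\dot y(s^+-)>0$, and we set $\rho_\sigma(s,v)=v^+/v$.

The *ideal collision* is defined in the same way with the equation $\ddot y=-m$. We denote its speed ratio by $\rho^\circ(s,v)$. The pair $(s,v)$ is *clean* if the ideal collision has $y\ge1$ at every atom in $(s,s^+)$. Multiplying a clean ideal collision by $1+\sigma$ gives a $\sigma$-collision, so
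$$\rho_\sigma(s,(1+\sigma)v)=\rho^\circ(s,v)\qquad\text{if }(s,v)\text{ is clean}. \tag{7}$$

**Lemma A.3.** (i) Both kinds of collision end before $s+\delta$.

(ii) For every interval $I\subset[0,1/2]$, every $0<\bar v\le v_{\max}$, and every $\sigma\ge0$,
$$\frac1{\bar v}\int_I\int_0^{\bar v}\frac{dv\,ds}{\rho_\sigma(s,v)}\le|I|+\frac\delta2.$$

*Proof.* (i) Suppose that $y>0$ on $(s,s+\delta)$. Put $Y=y(s+\delta/2)\le v\delta/2$ and $I_0=(s+\delta/4,s+3\delta/4)$. Concavity gives $Y/2\le y\le3Y/2$ and $|\dot y|\le6Y/\delta$ on $I_0$. Comparing the force with the total drop in velocity yields
$$m(I_0)\min\{Y/2,1\}\le12Y/\delta.$$
Hence $m(I_0)\le\max\{24/\delta,6v\}$. Condition (M) gives $m(I_0)\ge\varepsilon^8\kappa\delta^2=\gamma^8\varepsilon^{58}\kappa$, which exceeds both terms.

(ii) The map $(s,v)\mapsto(s^+,v^+)$ is injective, because the equation can be solved backward. It also preserves the measure $v\,dv\,ds$. To see this, fix the first and last atoms $\tau_j,\tau_k$ in $(s,s^+)$. The map is then the composition of:

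- $(s,v)\mapsto(v(\tau_j-s),v)$, whose absolute Jacobian is $v$;
- area-preserving shears of the $(y,\dot y)$ plane;
- the inverse of $(s^+,v^+)\mapsto(v^+(s^+-\tau_k),-v^+)$, whose absolute Jacobian is $v^+$.

Let $\Psi(v)=(1/v-1/\bar v)_+$. Since $s^+\in I+[0,\delta]$,
$$\int_I\int_0^{\bar v}\Psi(v^+)\,v\,dv\,ds\le(|I|+\delta)\int_0^\infty\Psi(v)\,v\,dv=(|I|+\delta)\frac{\bar v}2.$$
The claim follows from $\Psi(v^+)v\ge1/\rho_\sigma-v/\bar v$. $\square$

The next lemma shows that an additional push can only increase the depth of a collision.

**Lemma A.4.** Let $y$ be a $\sigma$-collision. Let $\phi:[0,\infty)\to[0,\infty)$ be concave, with $\phi(y(t))\le\chi(y(t))+\sigma$ on $[s,s^+]$. Suppose that $Y$ is continuous and linear between atoms, that $Y(s)=0$ and $\dot Y(s)\ge v$, and that $\ddot Y\ge-\phi(Y)m$ wherever $Y\ge0$. Then $Y\ge y$ on $[s,s^+]$.

*Proof.* The Wronskian $\dot Yy-Y\dot y$ starts at zero and is constant between atoms. At an atom where $Y\ge y>0$, its jump is at least
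$$m_n\bigl(Y\phi(y)-y\phi(Y)\bigr)\ge0,$$
because $\phi(r)/r$ is nonincreasing. By induction, $Y/y$ is nondecreasing on $(s,s^+)$. Its initial value is at least one. $\square$

We measure the failure of collisions to be elastic by
$$G_\gamma(s):=\int_1^B\min\{(\rho^\circ(s,v)-1)^2,1\}\,\mathbf 1_{\{(s,v)\text{ clean}\}}\,\frac{dv}v\le\Lambda.$$

**Lemma A.5.** For at least one $\gamma\in\{\varepsilon,\varepsilon^{109}\}$,
$$\int_{0.1}^{0.4}G_\gamma(s)\,ds\ge\gamma. \tag{8}$$

*Proof.* Suppose that (8) fails for $\gamma=\varepsilon$. The corresponding parameters are $B_1=\varepsilon^{79}\kappa$ and $\delta_1=\varepsilon^{29}$. Put $b=\sqrt\kappa/\varepsilon^2$ and $\eta=1/\Lambda$. Equip $[0.1,0.4]\times[b,B_1]$ with the measure $ds\,dv/v$.

*Almost all pairs are clean.* The ideal path is
$$y(t)=v(t-s)-\int_{(s,t)}(t-r)\,m(dr).$$
For a fixed atom $\tau\in(s,1)$, the condition $0<y(\tau)<1$ confines $v$ to an interval of length $1/(\tau-s)$. The unclean pairs thus have measure at most
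$$N\int_0^1\min\Bigl\{\Lambda,\frac1{br}\Bigr\}dr\le\frac{N\Lambda}b\le\varepsilon\Lambda. \tag{9}$$
Since (8) fails, the pairs with $|\rho^\circ-1|>\eta/2$ have measure at most $C\varepsilon\Lambda^2$.

*Most slow collisions are short.* For fixed $s$, the quantity
$$(1+\rho^\circ(s,v))v=m((s,s^+)) \tag{10}$$
is nondecreasing in $v$. If $\rho^\circ(s,v)>1+\eta$, it follows that $\rho^\circ(s,\cdot)>1+\eta/2$ throughout $[v,(1+\eta/8)v]$. Hence, outside a set of times $s$ of measure $C\varepsilon\Lambda^3=o(1)$, we have $\rho^\circ\le1+\eta$ for all $v\in[b,B_1/2]$.

The duration $t=s^+-s$ and the entry speed are related by
$$v=\int_{r>s}\Bigl(1-\frac{r-s}t\Bigr)_+m(dr).$$
This is a locally Lipschitz function of $t$, strictly increasing once positive, and $d\log v/d\log t=\rho^\circ$ almost everywhere. The duration at $v=B_1/2$ is at most $\delta_1$. For the nonexceptional times $s$, every $v\le2b$ therefore has duration at most
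$$\delta_1(4b/B_1)^{1/(1+\eta)}\le4e\,\delta_1b/B_1\le t_0:=11\kappa^{-1/2}\varepsilon^{-52}.$$

*Short collisions contain few atoms.* The integral over $s$ of the number of atoms in $(s,s+t_0)$ is at most $Nt_0\le11\varepsilon^{-53}$. After discarding another set of measure $o(1)$, this number is at most $n:=\varepsilon^{-54}$.

For each remaining $s$, the right side of (10) takes at most $n$ values as $v$ ranges over $[b,2b]$. Thus $|\rho^\circ-1|\le1/(10n)$ confines $v$ to at most $n$ intervals of length $b/(5n)$. The rest of $[b,2b]$ has $dv/v$-measure at least $0.4$. Since $2b\le B$ also for $\gamma=\varepsilon^{109}$, (9) gives
$$\int_{0.1}^{0.4}G_{\varepsilon^{109}}(s)\,ds\ge\frac{0.12-o(1)}{100n^2}\ge\varepsilon^{109}.\qquad\square$$

### A.3 A random chain

Let $\psi(y)=\int_0^y\chi$. For a given $\gamma$, choose the following independent random variables:

- $w_1$ is uniform on $[0,\kappa]$, and $w_2,\dots,w_K$ are uniform on $[0,W]$;
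- $Z_1,\dots,Z_K$ are uniform among the powers of two in $[\kappa^{-2},4B/u_*]$;
- $z_1/Z_1,\dots,z_K/Z_K$ are uniform on $(0,1)$;
- $k$ is uniform on $\{1,\dots,K\}$.

The chain with $i$ links is
$$F_i(x^0,\dots,x^i)=-x^0+\sum_{j=1}^i\frac{\psi\bigl(z_j(x^{j-1}-x^j-w_j)\bigr)}{2z_j^2}+\frac\mu2\sum_{j=0}^i(x^j)^2. \tag{11}$$
It is $\mu$-strongly convex and $(2+\mu)$-smooth. Let $X_i(t)$ be the last coordinate of the solution of (3) for $F_i$, started at zero.

**Lemma A.6.** Assume (M) and (8). Suppose also that $S(1)=\kappa/10$ and $H=M(0)\ge\varepsilon^2\kappa/20000$. Then
$$\mathbb P\bigl(X_k(3/4)\ge U/6\bigr)\ge\frac H{25\kappa K}.$$

*Proof.*

**Step 1: preliminary bounds.** We have $M(t)(1-t)\le\kappa/10$, so $M(3/4)\le0.4\kappa$. Since $X_0=\kappa(1-p(\cdot,\mu))$, Lemma A.1(i) shows that, up to time $1$, $\dot X_0$ is nondecreasing and
$$0.9M\le\dot X_0\le M,\qquad 0\le X_0\le\kappa/10. \tag{12}$$
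The interval $[X_0(0),X_0(0.1)]$ therefore contains disjoint intervals of length $W$ whose total length is at least $0.08H$. Condition on $w_1$ lying in one of them, and let $s_0\in[0,0.1]$ be the time at which $X_0$ reaches its left endpoint. Put $\tilde w_1=w_1-X_0(s_0)$ and $\tilde w_i=w_i$ for $i\ge2$. These variables are independent and uniform on $[0,W]$.

For $i\ge1$, the coordinate $X_i$ vanishes up to time $0$ and satisfies $\ddot X_i\ge-\mu X_im$. Lemma A.2 gives
$$\dot X_i(t_2)\ge0.7\dot X_i(t_1)\ge0\qquad(0\le t_1\le t_2<3/4). \tag{13}$$
This also holds for $i=0$.

It suffices to prove that, with conditional probability at least $1/2$, some $X_i$ with $1\le i\le K$ reaches speed $U$ during $[0,1/2]$. Indeed, (13) then gives $X_i(3/4)\ge U/6$, and the independent index $k$ selects this $i$ with probability $1/K$.

**Step 2: a stopped sequence of collisions.** Given $s_i$, define:

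- $r_i$ as the first time at which $X_i-X_i(s_i)=W$, truncated at $1/2$;
- $u_i$ as the minimum of $\dot X_i$ on $[s_i+\delta,r_i]$;
- $s_{i+1}$ as the first time at which $X_i=w_{i+1}$.

Until $s_{i+1}$, the chain $F_{i+1}$ moves exactly as $F_i$ does, with its additional coordinate at zero.

Stop at the first index $i=\iota$ at which one of the following holds, checked in this order:

- (a) $i\ge1$ and $s_i<s_{i-1}+\delta$;
- (b) $\dot X_i\ge U$ somewhere in $[0,1/2]$;
- (c) $u_i<u_*$;
- (d) $s_i>0.4$;
- (e) $i=K$.

At an unstopped index, $u_*\le u_i<U$ and $r_i\le s_i+\delta+W/u_*<0.45$. In particular, $s_{i+1}\le r_i$. Whenever (b) fails, $W/U>\delta$ ensures that the interval defining $u_i$ is nonempty. By (12), $\iota\ge1$ and $u_0\ge0.9H$.

We must show that (b) is the reason for stopping with probability at least $1/2$. Alternative (a) has probability at most $KQ\delta\le3\varepsilon$. Alternative (e) requires $\sum_{i\le K}\tilde w_i\le U/2\le KW/4$, which has probability $o(1)$ by Chebyshev's inequality.

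**Step 3: transfer of speed.** Let $i$ be unstopped, and suppose that $s:=s_{i+1}\ge s_i+\delta$. Almost surely, $s$ is not an atom. Write $z=z_{i+1}$, $Z=Z_{i+1}$, and $\sigma=2\mu WZ\le1$. Let $y$ be the $\sigma$-collision with entry speed $v=zu_i\le v_{\max}$, and denote its speed ratio by $\rho_{i+1}$.

In the chain $F_{i+1}$, put $Y=z(x^i-x^{i+1}-w_{i+1})$. Then $Y(s)=0$ and $\dot Y(s)\ge v$. The preceding link exerts a nonnegative force on $x^i$, so wherever $Y\ge0$,
$$\ddot Y\ge-\phi(Y)m,\qquad\phi(Y):=\chi(Y)+\mu Y+\mu WZ.$$
For $i=0$, this inequality follows from $1-\mu w_1\ge0$. Since $y\le ZU\delta\le ZW$, we have $\phi(y)\le\chi(y)+\sigma$. Lemma A.4 now gives $Y\ge y$ on $[s,s^+]$.

The last link thus gives $x^{i+1}$ an impulse of at least
$$\frac1{2z}\int_{(s,s^+)}\chi(y)\,dm=\frac{v+v^+-\sigma m((s,s^+))}{2z}.$$
The only negative force on this coordinate is $-\mu X_{i+1}$, which is at least $-\mu W$ up to time $r_{i+1}$. Whenever $u_{i+1}$ is defined, we obtain
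$$u_{i+1}\ge u_i\frac{1+\rho_{i+1}}2-D_{i+1}, \tag{14}$$
where
$$D_j:=\mu W\Bigl[\frac{Z_j}{z_j}m((s_j,s_j+\delta))+m((s_j,r_j])\Bigr].$$

**Step 4: the losses are small.** Sum over $1\le j\le\iota$, omitting the last index if (a) occurs.

With probability at least $1-K/\kappa$, all ratios $Z_j/z_j$ are at most $\kappa$. The truncated ratio $\min\{Z_j/z_j,\kappa\}$ has mean $1+\Lambda$. It is independent of $s_j$ and of the event that $j$ is included in the sum. The included intervals $(s_j,s_j+\delta)$ are disjoint. After truncation, the first terms of the $D_j$ therefore have expected sum at most $C\Lambda W$.

For the second terms, fix a time $t$. Suppose that $i$ is unstopped and $t\in(s_i,r_i]$. With conditional probability $1/2$, we have $\tilde w_{i+1}\ge W/2$. In that event, (13) gives $r_i-s_{i+1}\le(s_{i+1}-s_i)/0.7$, and hence
$$s_{i+1}-s_i\ge\max\{0.4(t-s_i),\,1/(2Q)\}.$$
This can happen at most $C\Lambda$ times before the hitting times pass $t$. Thus $t$ belongs to at most $C\Lambda$ of the intervals $(s_j,r_j]$ in expectation. Integrating against $m$ bounds the expected sum of the second terms by $C\Lambda W$.

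Since $\Lambda W=o(u_*)$, Markov's inequality yields
$$\sum_jD_j\le u_*/10\qquad\text{with probability }1-o(1). \tag{15}$$

**Step 5: collisions increase the speed on average.** We use the identity
$$\frac2{1+\rho}=\frac12+\frac1{2\rho}-\frac{(\rho-1)^2}{2\rho(1+\rho)}. \tag{16}$$
Its last fraction is at least $\min\{(\rho-1)^2,1\}/12$.

Condition on the first $i$ links, with $i$ unstopped. On $[s_i+\delta,r_i]$, the time $s_{i+1}$ has density $q=\dot X_i/W$, and $u_*/W\le q\le Q$. Extend $q$ by zero outside this interval. Its downward jumps total at most $Q+\mu M(3/4)\le2Q$.

Each set $\{q>l\}$ is a finite union of intervals. The integral over $l>0$ of their number equals the total downward variation of $q$. Given $Z$, the speed $zu_i$ is uniform on $(0,Zu_i)$ and independent of $s_{i+1}$. Applying Lemma A.3(ii) to these intervals and integrating over $l$ gives
$$\mathbb E\bigl[\rho_{i+1}^{-1};\ s_{i+1}\ge s_i+\delta\bigr]\le1+Q\delta. \tag{17}$$

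For each $v\in[1,B]$, one of the at most $3\Lambda$ possible values of $Z$ satisfies $2v\le u_iZ\le4v$. The random variable $zu_i/(1+\sigma)$ therefore has density at least $1/(12\Lambda v)$ on $[1,B]$. By (7),
$$\mathbb E\bigl[\min\{(\rho_{i+1}-1)^2,1\}\bigm|s_{i+1}=s\bigr]\ge\frac{G_\gamma(s)}{12\Lambda}. \tag{18}$$
Define
$$\Gamma_i:=\frac{u_*}{144\Lambda W}\int_{s_i+\delta}^{r_i}G_\gamma(s)\,ds.$$
Combining (16)–(18), we find
$$\mathbb E\Bigl[\frac2{1+\rho_{i+1}};\ s_{i+1}\ge s_i+\delta\Bigr]\le1+Q\delta-\Gamma_i\le e^{Q\delta-\Gamma_i}.$$
Consequently,
$$R_i:=\prod_{j=1}^i\frac2{1+\rho_j}\cdot\exp\Bigl(\sum_{j<i}(\Gamma_j-Q\delta)\Bigr),$$
stopped at $\iota$ and set to zero upon (a), is a nonnegative supermartingale with $R_0=1$. With probability at least $3/4$, we have $R_\iota\le4$.

**Step 6: the process stops by (b).** With probability at least $3/4-o(1)$, neither (a) nor (e) occurs, (15) holds, and $R_\iota\le4$. Suppose that (b) fails on this event. Then (14) and $KQ\delta=o(1)$ give
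$$u_\iota\ge u_0\prod_{j=1}^{\iota}\frac{1+\rho_j}2\Bigl(1-\frac{2D_j}{u_*}\Bigr)\ge\frac H{10}\exp\Bigl(\sum_{j<\iota}\Gamma_j\Bigr). \tag{19}$$
Since $H/10>u_*$, this excludes (c). Hence (d) holds.

The intervals $[s_j+\delta,r_j]$ with $j<\iota$ then cover $[0.1,0.4]$, except for a set of length at most $K\delta$. Using (8) and $K\delta\Lambda=o(\gamma)$, we get
$$\sum_{j<\iota}\Gamma_j\ge\frac{\gamma-K\delta\Lambda}{144\Lambda\gamma\varepsilon}\ge\frac1{200\Lambda\varepsilon}.$$
Now (19) gives $u_\iota>U$, contradicting the failure of (b). Thus (b) has probability at least $1/2$. $\square$

## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Outline and proof of Theorem 3.1

The function is a sum of many random blocks on disjoint coordinates. Uniform convergence lets us treat a schedule as fixed, even when it was chosen with knowledge of the function. Suppose that a schedule violates (4). Quadratic blocks force it to carry large momentum over some time window. A wall block forces it to apply gradients throughout that window, which is condition (M). Because there are only $N$ gradient evaluations, collisions in the window cannot all be nearly elastic. One of the two chains then gains too much energy.

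**Step 1: the function.** Let $f_\omega$ be the sum of five blocks on disjoint coordinates, with independent randomness:

1. the *slow block* $\mu x^2/2-3x$;
2. the *quadratic block* $\lambda x^2/2-x$, with $\lambda$ uniform on $[\mu,1]$;
3. the *wall block* $\mu x^2/2-x+\lambda(x-w)_+^2/2$, with $w$ uniform on $[0,\kappa]$ and $\lambda$ uniform among the powers of two in $[\mu,1]$;
4. the chain $F_k$ in (11), with $\gamma=\varepsilon$;
5. the chain $F_k$ in (11), with $\gamma=\varepsilon^{109}$.

Each block is $3$-smooth and $\mu$-strongly convex, and vanishes at zero. The first is at least $-4.5\kappa$, and each of the others is at least $-\kappa/2$. Hence $e_\omega:=f_\omega+6.5\kappa$ is nonnegative. It also dominates each of
$$\frac{(1-\lambda x)^2}2,\qquad\frac\lambda2(x-w)_+^2,\qquad\frac\mu2(x^k)^2, \tag{20}$$
evaluated in the quadratic block, the wall block, and either chain, respectively.

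For a schedule of length $N$ and a number $h$, consider the event that running (2) on $f_\omega$ ends with $e_\omega\ge h$. We use two standard results.

- If a family of sets is indexed by $a$ real parameters and membership is decided by $t$ arithmetic operations and comparisons, its VC dimension is $O(at)$ [GJ95].
- For a family of VC dimension $V$, some sample of size polynomial in $V$ and $1/\zeta$ approximates the probability of every member within $\zeta$ [VC71].

Here $a\le2N+1$ and $t\le\kappa^{O(1)}$. We can therefore fix $\omega_1,\dots,\omega_J$, with $J\le\kappa^{O(1)}$, whose empirical frequencies approximate all these probabilities within $\kappa^{-2}$. Define
$$f(\boldsymbol x^{(1)},\dots,\boldsymbol x^{(J)})=\sum_{j=1}^Jf_{\omega_j}(\boldsymbol x^{(j)}).$$
This function has the required dimension, smoothness, and strong convexity, and $0<\Delta=-f^\star\le6.5\kappa J$. Under a given schedule, each summand evolves by (2) on its own.

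**Step 2: consequences of violating (4).** A shorter schedule can be padded with zero learning rates, so we may take $N=\lfloor\sqrt\kappa/\varepsilon\rfloor$. The schedules satisfying (4) form a closed set, so we may assume that all parameters are positive. Fix such a schedule, and suppose that it violates both alternatives.

If $S(\tau_N)\le\kappa/10$, Lemma A.1(i) shows that every slow block has final error at least $4.5\kappa(0.9)^2>3.25\kappa$. That would give the first alternative. Hence $S(T)=\kappa/10$ for some $T<\tau_N$.

By convexity, $f(\boldsymbol x(t))-f^\star\le\Delta/\varepsilon$ for every $t\le\tau_N$. The empirical mean of $e_\omega$ at time $t$ is thus at most $6.5\kappa/\varepsilon$. Moreover, $\boldsymbol x(t)$ is the final point of another schedule, obtained by shortening one step and setting the later learning rates to zero. Markov's inequality and the choice of the sample therefore give, for a fresh $\omega$,
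$$h\,\mathbb P\bigl(e_\omega(\boldsymbol x_\omega(t))\ge h\bigr)\le\frac{8\kappa}\varepsilon\qquad(t\le\tau_N,\ 0<h\le\kappa^3). \tag{21}$$

**Step 3: a window with large momentum.** In the quadratic block, $1-\lambda x(t)=p(t,\lambda)$. Apply (20) and (21) with $h=\kappa^3$, and use Lemma A.1(i) on $[0,\mu]$. We find that $|p(T,\lambda)|\le\sqrt2\,\kappa^{3/2}$ outside a subset of $[0,1]$ of measure at most $8/(\varepsilon\kappa^2)$.

A polynomial $P$ of degree at most $N$ satisfies $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$, by Markov's polynomial inequality. Since $N^2/(\varepsilon\kappa^2)=o(1)$, it follows that $|p(T,\cdot)|\le\kappa^2$ on all of $[0,1]$.

Lemma A.1(ii) now applies. Shift and rescale time as in Section 2.3, so that the maximizing time in that lemma becomes $0$ and $T$ becomes $1$. Then
$$S(1)=\kappa/10,\qquad\varepsilon^2\kappa/20000\le H=M(0)\le\kappa/10.$$
The bounds (12), which use only Lemma A.1(i), hold for the free coordinate $X_0$.

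**Step 4: condition (M).** Suppose that $I=(a,a+\ell)\subset(0,1)$ satisfies $\ell\ge\kappa^{-1/4}$ and $m(I)<4\varepsilon^8\kappa\ell^2$. Choose a power of two $\lambda$ such that
$$1/32<\lambda\varepsilon^8\kappa\ell^3\le1/16.$$
Then $\mu\le\lambda\le1$ and $(\lambda+\mu)\ell\,m(I)\le1/2$.

With probability at least $H\ell/(5\Lambda\kappa)$, the wall block has this stiffness and $w\in[X_0(a),X_0(a)+0.4H\ell]$. Its coordinate then reaches $w$ during $[a,a+\ell/2]$, with speed at least $0.9H$. Since $\mu w\le1$, the overshoot $y=x-w$ satisfies $\ddot y\ge-(\lambda+\mu)y\,m$ wherever $y\ge0$. Lemma A.2 gives $y(a+\ell)\ge H\ell/5$.

Take $t=a+\ell$ and $h=\lambda H^2\ell^2/50$. By (20), the left side of (21) is at least
$$\frac{\lambda H^3\ell^3}{250\Lambda\kappa}\ge\frac\kappa{C\Lambda\varepsilon^2}>\frac{8\kappa}\varepsilon.$$
This contradiction proves (M).

**Step 5: the final contradiction.** By Lemma A.5, one of the two values of $\gamma$ satisfies (8). Apply Lemma A.6 to the corresponding chain. Take $t=3/4$ and $h=U^2/(72\kappa)\le\kappa^3$. By (20) and $K\le3U/W$, the left side of (21) is at least
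$$\frac{U^2H}{1800\kappa^2K}\ge\frac{UWH}{5400\kappa^2}=\frac H{5400\,\varepsilon^4}\ge\frac\kappa{C\varepsilon^2}>\frac{8\kappa}\varepsilon.$$
Thus no schedule violates (4). $\square$

### B.2 Outline and proof of Theorem 3.2

We follow frictionless motion, choose the gradient evaluation times so that energy is nearly conserved, and restart once the error has decreased.

Normalize so that $L=1$, $\mu=1/\kappa$, $\boldsymbol x^\star=\boldsymbol 0$, and $f^\star=0$. Given $(\boldsymbol x,\boldsymbol v)$, $h\in(0,1)$, and $\theta\in[0,1]$, set
$$\boldsymbol y=\boldsymbol x+\theta h\boldsymbol v,\qquad\boldsymbol v^+=\boldsymbol v-h\nabla f(\boldsymbol y),\qquad\boldsymbol x^+=\boldsymbol y+(1-\theta)h\boldsymbol v^+.$$
Starting from $(\boldsymbol x_0,\boldsymbol 0)$, the successive points $\boldsymbol y$ satisfy (2) with $\beta_n=1$ and $\alpha_n=h^2(1-\theta_n+\theta_{n+1})\ge0$.

Let $E=f(\boldsymbol x)+\|\boldsymbol v\|^2/2$ and $\boldsymbol g=\nabla f(\boldsymbol x+h\boldsymbol v)$. The norms of $\boldsymbol v$, $\boldsymbol g$, and $\nabla f(\boldsymbol y)$ are at most $C\sqrt E$, and $\|\nabla f(\boldsymbol y)-\boldsymbol g\|\le h\|\boldsymbol v\|$. Hence
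$$\begin{aligned}
f(\boldsymbol x^+)&\le f(\boldsymbol x+h\boldsymbol v)-(1-\theta)h^2\|\boldsymbol g\|^2+Ch^3E,\\
\tfrac12\|\boldsymbol v^+\|^2&\le\tfrac12\|\boldsymbol v\|^2-h\langle\nabla f(\boldsymbol y),\boldsymbol v\rangle+\tfrac12h^2\|\boldsymbol g\|^2+Ch^3E.
\end{aligned}$$
The average of $h\langle\nabla f(\boldsymbol y),\boldsymbol v\rangle$ over $\theta\in[0,1]$ is $f(\boldsymbol x+h\boldsymbol v)-f(\boldsymbol x)$. Adding the inequalities and averaging shows that some $\theta$ gives $E^+\le(1+Ch^3)E$. Choose such a value at every step. Also, $f(\boldsymbol x)$, $f(\boldsymbol y)$, and $f(\boldsymbol x^+)$ differ by at most $ChE$.

Take $h=\kappa^{-1/4}/C_1$, with $C_1$ a large absolute constant, and run $\lceil2\sqrt\kappa/h\rceil$ steps. Throughout the run, $E\le1.01\Delta$ and $f(\boldsymbol y)\le1.02\Delta$.

Suppose that $f(\boldsymbol y)\ge0.9\Delta$ at every step. Then $\|\boldsymbol v\|^2\le0.24\Delta$ throughout. Convexity gives $\langle\boldsymbol y,\nabla f(\boldsymbol y)\rangle\ge f(\boldsymbol y)$, so
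$$\langle\boldsymbol x^+,\boldsymbol v^+\rangle-\langle\boldsymbol x,\boldsymbol v\rangle=\theta h\|\boldsymbol v\|^2+(1-\theta)h\|\boldsymbol v^+\|^2-h\langle\boldsymbol y,\nabla f(\boldsymbol y)\rangle\le-0.66h\Delta.$$
At the end, $\langle\boldsymbol x,\boldsymbol v\rangle\le-1.32\sqrt\kappa\,\Delta$. Strong convexity, however, gives $\|\boldsymbol x\|^2\le2.02\kappa\Delta$, and hence $|\langle\boldsymbol x,\boldsymbol v\rangle|\le\sqrt\kappa\,\Delta$. This is a contradiction.

Some iterate therefore has error below $0.9\Delta$. Restart there by taking $\beta_n=0$. Since $0.9^7<1/2$, seven such runs solve Problem 2.1 in $O(\kappa^{3/4})$ iterations. $\square$
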